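# Clustering With or Without a Certificate: The Complexity of Verifying the $(1+\alpha,\varepsilon)$-Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-median instance has the $(1+\alpha,\varepsilon)$-property if every clustering whose cost is within a factor $1+\alpha$ of optimal is $\varepsilon$-close to a target clustering. Balcan, Blum and Gupta showed how to cluster such instances in polynomial time, with an exponent that does not depend on $\alpha$. Schalekamp, Yu and van Zuylen proved that checking the property is $NP$-hard when $\alpha\approx\varepsilon/n^3$. They left open the parameter values at which the clustering guarantee is meaningful, and the problem of finding valid parameters. We study verification with slack: accept the instances that have the $(1+\alpha,\varepsilon)$-property, and reject those that lack the weaker $(1+\alpha',\varepsilon')$-property.

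Our results are for general metrics on $N$ points, and constants $0<\alpha'<\alpha\le2$ and $0<\varepsilon\le\varepsilon'<1/2$. First, under Gap-ETH and for small $\alpha-\alpha'$, verification takes time $N^{\Omega(1/(\alpha(\alpha-\alpha')))}$, however small $\varepsilon$ is compared to $\varepsilon'$. Second, we give an algorithm that matches this exponent up to a constant factor when $\varepsilon'$ is at least a large constant times $\varepsilon/\alpha$. Third, when $\varepsilon'$ is at most a small constant times $\varepsilon/\alpha$, the problem is $coNP$-hard. Finally, we show that the "weak" form of the property is $coNP$-hard to verify with any non-vacuous constant slack.

# 1 Introduction

A clustering objective such as $k$-median is usually a means of recovering an unknown target clustering. Balcan, Blum and Gupta [3] study the instances on which this approach is justified: those where all $(1+\alpha)$-approximate clusterings misclassify at most an $\varepsilon$ fraction of the points. For $\alpha\le 2$, their algorithm misclassifies an $O(\varepsilon/\alpha)$ fraction of the points of such an instance. Its running time is a fixed polynomial, even when $\alpha$ is so small that finding a $(1+\alpha)$-approximation is $NP$-hard.

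To rely on this guarantee, one has to know that the data has the property. Schalekamp, Yu and van Zuylen [18] examined this issue. They computed valid pairs $(\alpha,\varepsilon)$ for benchmark data, using optimal solutions or exhaustive search, and they proved that checking a given pair is $NP$-hard. They also noted two limitations of their proof. It uses $\varepsilon/\alpha\approx n^3$, where the guarantee of [3] says nothing. And it does not exclude an efficient method that finds *some* valid pair, perhaps far from the best one.

In this paper, we ask how far their hardness result can be strengthened. We allow the verifier to lose in both parameters, and we determine the time it needs and the loss it must accept.

## 1.1 Our contributions

Our main result is a lower bound on the running time (Theorem 1). Assume Gap-ETH, let $\alpha\le 2$, and let $\delta=\alpha-\alpha'>0$ be small. Then distinguishing instances with the $(1+\alpha,\varepsilon)$-property from instances without the $(1+\alpha',\varepsilon')$-property takes time $N^{\Omega(1/(\alpha\delta))}$, for all constants $0<\varepsilon\le\varepsilon'<1/2$. For small $\alpha$, even $\varepsilon'=0.99$ and arbitrarily small constants $\alpha'$ and $\varepsilon$ require time $N^{\Omega(1/\alpha^2)}$. Verifying the property is therefore harder than using it. It also follows that no single polynomial-time algorithm finds useful parameters whenever they exist (Corollary 5).

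We show that the lower bound is tight (Theorem 7). For $\alpha\le2$, we give an algorithm that runs in time $N^{O(1/(\alpha\delta))}$. It either refutes the $(1+\alpha,\varepsilon)$-property, or outputs a clustering with respect to which the $(1+\alpha',O((\varepsilon+1/n)/\alpha))$-property holds. Its answer is correct on every input.

The factor $1/\alpha$ that this algorithm loses is necessary unless $P=NP$ (Theorem 2). The same theorem shows that verification without slack is $coNP$-hard for *all* constants $\alpha>0$ and $0<\varepsilon<1/2$.

Most of the parameter computations in [18] concern a consequence of the property, called the weak property. We show that it behaves differently: no constant slack, short of making the statement vacuous, allows it to be verified in polynomial time unless $P=NP$ (Theorem 6).

All results are for general metrics. The lower bounds hold even if the target clustering is part of the input (for the weak property, the target plays no role).

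## 1.2 Related Work

To our knowledge, Lemma 3 of [18] is the only earlier hardness result for verifying the $(1+\alpha,\varepsilon)$-property. Ben-David [4] lists efficient testability among the requirements for a notion of clusterability, and conjectures that the standard notions are $NP$-hard to test. Ravichandran and Reyzin [17] prove $coNP$-completeness of exact verification for a different notion and objective, namely perturbation stability for the sum of radii. On the positive side, Meilă and Zhang [15] use convex relaxations to certify that all good clusterings are close to a given one. Their method is not guaranteed to succeed on every stable instance.

Our hard instances are related to the condition of Ostrovsky, Rabani, Schulman and Swamy [16], that giving up one center raises the optimum by a factor $1+\beta$. Under this promise, Awasthi, Blum and Sheffet [2] and Cohen-Addad and Schwiegelshohn [7] give approximation schemes. Cohen-Addad et al. [6] observe that under Gap-ETH the exponent of such a scheme must depend on $\beta$; see also [5]. These results concern approximating the objective when the promise is known to hold.

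We borrow several ideas. Encoding a covering problem by two distances goes back to Guha and Khuller [12], and bundling the variables of a formula is standard in lower bounds on running time. Padding with distant points is used in [3], and our Lemma 8 is a variant of a reassignment lemma from that paper. Our algorithm uses the fact that when few centers can be removed cheaply, most centers of two good solutions can be paired. Versions of this fact appear in [5, 6, 7], and in the work of Fichtenberger et al. [11] on consistent clustering. The number of removable centers at different cost levels is also compared in dynamic clustering; see for example [9].

# 2 Problem Definition

## 2.1 $k$-median Problem

An instance consists of a metric $d$ on a set $X$, a set of points $V\subseteq X$, and an integer $k$. We write $N=|X|$ and $n=|V|$, and assume $2\le k\le n$. A *clustering* is a partition $P=(P_1,\dots,P_k)$ of $V$, in which clusters may be empty. For centers $z\in X^k$, let
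$$\mathrm{cost}(P,z)=\sum_{i=1}^k\sum_{v\in P_i}d(v,z_i),\qquad \mathrm{cost}(P)=\min_{z\in X^k}\mathrm{cost}(P,z),\qquad OPT=\min_P\mathrm{cost}(P).$$
The distance between two clusterings is $\mathrm{dist}(P,Q)=\min_\pi\sum_i|P_i\setminus Q_{\pi(i)}|$, where $\pi$ ranges over permutations. It is symmetric, satisfies the triangle inequality, and can be computed by bipartite matching.

## 2.2 Verifying the $(1+\alpha,\varepsilon)$-property

**Definition 1 ($(1+\alpha,\varepsilon)$-property [3]).** *An instance has the $(1+\alpha,\varepsilon)$-property with target $T$ if $\mathrm{dist}(P,T)\le\varepsilon n$ for all clusterings $P$ with $\mathrm{cost}(P)\le(1+\alpha)OPT$.*

As in [3] and [18, Section 4.4.3], $P$ ranges over all partitions, and points need not be assigned to their closest center.

**Definition 2 (verification problem).** *Fix rational constants $0<\alpha'\le\alpha$ and $0<\varepsilon\le\varepsilon'<1$. An algorithm solves $\mathrm{Verify}(\alpha,\varepsilon;\alpha',\varepsilon')$ if it accepts every instance that has the $(1+\alpha,\varepsilon)$-property for some target, and rejects every instance that has the $(1+\alpha',\varepsilon')$-property for no target.*

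In a second version of the problem, a target $T$ is part of the input and both conditions refer to $T$. Theorems 1, 2 and 7 hold for both versions.

## 2.3 Gap Satisfiability

Fix an integer $B$ and a rational $\gamma\in(0,1/2]$. We consider 3-CNF formulas on $\nu$ variables, in which each variable occurs in at least one and at most $B$ clauses. Call a formula *far* if every assignment falsifies at least a $2\gamma$ fraction of its clauses. For suitable $B$ and $\gamma$, it is $NP$-hard to distinguish satisfiable formulas from far ones [10].

Gap-ETH [8, 14] states that for some $B$, $\gamma$ and $\lambda>0$, no algorithm distinguishes them in time $O(2^{\lambda\nu})$. The bound on occurrences is without loss of generality; see [13]. Our reductions are deterministic, so the randomized form of the hypothesis gives the same bounds for randomized algorithms.

# 3 Hardness Aspects of Verification

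We prove the following two theorems with one construction.

**Theorem 1.** *Assume Gap-ETH.*

*(a) There is a constant $c>0$ such that, whenever $0<\alpha'<\alpha\le2$, $\alpha-\alpha'\le c$ and $0<\varepsilon\le\varepsilon'<1/2$, the problem $\mathrm{Verify}(\alpha,\varepsilon;\alpha',\varepsilon')$ cannot be solved in time $O\big(N^{c/(\alpha(\alpha-\alpha'))}\big)$.*

*(b) For each $\varepsilon'<1$ there is a constant $c'>0$ such that, whenever $0<\alpha'\le\alpha\le c'$ and $0<\varepsilon\le\varepsilon'$, the problem cannot be solved in time $O\big(N^{c'/\alpha^2}\big)$.*

*Both statements hold for instances with $X=V$ and distances of $O(\log N)$ bits.*

**Theorem 2.** *There is a constant $c>0$ such that $\mathrm{Verify}(\alpha,\varepsilon;\alpha',\varepsilon')$ is $coNP$-hard whenever $\varepsilon'<1/2$ and $\varepsilon'<(\alpha'+c)\,\varepsilon/\alpha$.*

The idea for Theorem 1 is as follows. Almost all points form one tight block, which a spare center could split in any way at no cost. So the property holds only if the remaining points cannot spare a center. We arrange that they can spare one when the centers of $t$ other clusters encode a satisfying assignment.

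The running time bound grows with $t$, and two requirements limit $t$. The choice of centers must affect the cost by a fraction $\delta=\alpha-\alpha'$. This allows the $t$ clusters to be about $1/\delta$ times farther apart than they are wide. Closing one of them then costs about $OPT/(\delta t)$, which must exceed $\alpha OPT$. Hence we can take $t\approx1/(\alpha\delta)$.

## 3.1 The Instances

Let $r=\lceil6B/\gamma\rceil$. The construction takes a formula, positive integers $p,t,g,M,W$ with $rp\le t\le\nu$, and rationals $L\ge2$ and $x\ge0$.

Divide the variables into $t$ *bundles* of size at most $\lceil\nu/t\rceil$. An assignment to a bundle *satisfies* a clause if it makes one of the clause's literals true. We require that $M$ is a multiple of the number of clauses, and that $m=pLM/t$ is an integer with $m\ge2^{\lceil\nu/t\rceil}$. The set $X=V$ consists of the following parts.

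- There are $t$ *variable groups*, each with $m$ points at pairwise distance $1$. The points of the $i$-th group are labeled with assignments to the $i$-th bundle, and every assignment appears.
- There are $p$ *clause groups*, each with $M$ points at pairwise distance $L$. The points of each group are labeled with clauses, and all clauses appear equally often.
- There are $g$ *blocks*, each with $W$ points at pairwise distance $1/(gW)$.

We call the union of the groups the *core*. It has $n_0=tm+pM$ points. Let
$$k=t+p+g,\qquad R=tm+pLM=2pLM,\qquad \Gamma=k(L+x+1).$$
A variable point and a clause point are at distance $L+x$ if the assignment satisfies the clause. All other pairs from different groups are at distance $L+x+1$. A point of a block is at distance $D=(1+\alpha)R+L+x+1$ from every point outside that block.

This is a metric. A triangle inside one part is equilateral. If exactly two corners share a part, the other two sides are at least as long as the side between these corners, and differ by at most its length. If the corners lie in three parts, then either all sides are in $\{L+x,L+x+1\}$, or the two longest sides equal $D$.

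Let $T$ be the partition into the $k$ parts. Its cost is at most $R$. In any solution, a variable point that is not a center pays at least $1$, and a clause point that is not a center pays at least $L$. Therefore
$$R-\Gamma\le OPT\le R.\tag{1}$$

**Lemma 3.** *Suppose the formula is satisfiable, and let $f_1,\dots,f_g$ be positive integers with sum $g+p$. For every clustering $T'$ there is a clustering $P$ with*
$$\mathrm{cost}(P)\le R+pxM\qquad\text{and}\qquad\mathrm{dist}(P,T')\ge\sum_{i:f_i\ge2}\big((1-1/f_i)W-f_i\big).$$

*Proof.* In each variable group, open a point that agrees with a fixed satisfying assignment. These $t$ centers serve the core at cost at most $t(m-1)+pM(L+x)$. Split the $i$-th block into $f_i$ clusters. The blocks cost at most $1$ in total, however they are split. This gives the bound on the cost.

To split block $i$, sort its points by their cluster in $T'$ and deal them out in turn. A cluster of $T'$ with $y$ points in the block then has at most $y/f_i+1$ points in each piece. Any permutation matches the $f_i$ pieces to distinct clusters of $T'$, so at most $W/f_i+f_i$ points of the block are classified correctly. □

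**Lemma 4.** *Suppose the formula is far, and let $\theta=\min\{m(L+x-1),\,(x+\gamma)M\}$. Every clustering $P$ with $\mathrm{cost}(P)\le(1+\alpha)OPT$ satisfies*
$$\mathrm{dist}(P,T)\le n_0+\frac W2\left\lfloor\frac{\alpha R+\Gamma}{\theta}\right\rfloor.$$

*Proof.* Fix optimal centers for the nonempty clusters of $P$. Since $\mathrm{cost}(P)<D$, each such cluster lies, together with its center, in the core or in a single block. Let $g+e$ be the number of nonempty clusters in blocks. If a block is split into $f+1$ clusters, we match it to the largest one and lose at most $fW/(f+1)\le fW/2$ points. So $\mathrm{dist}(P,T)\le n_0+eW/2$. As $\mathrm{cost}(P)\le(1+\alpha)R$, it is enough to show that
$$\mathrm{cost}(P)\ge R-\Gamma+e\theta.\tag{2}$$

Suppose that $a$ variable groups and $b$ clause groups contain no center. The core has at most $t+p-e$ centers, so $a+b\ge e$. Let $u$ be the fraction of clauses that are not satisfied by the label of any center in a variable group.

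Give each point of the core a price. In a group that contains a center, the price is $1$ for a variable point and $L$ for a clause point. In a group without a center, the price is $L+x$, plus $1$ for a clause point whose clause no center satisfies. Every point other than the at most $k$ centers pays at least its price. Hence
$$\mathrm{cost}(P)\ge R-\Gamma+a\,m(L+x-1)+b\,(x+u)M.$$
If $a\ge e$, this gives (2).

Now let $a<e$. The variable groups contain at most $(t+p-e)-(p-b)=(t-a)+(a+b-e)$ centers, and $a+b-e<p$. So these centers consist of at most one per bundle and fewer than $p$ others. The former extend to a full assignment, and thus leave at least a $2\gamma$ fraction of the clauses unsatisfied. Each of the others satisfies at most $2B\nu/t$ clauses. There are at least $\nu/3$ clauses, so this is a fraction of at most $6B/t\le\gamma/p$. It follows that $u\ge\gamma$, and (2) holds because $a+b\ge e$. □

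## 3.2 Lower Bound on the Running Time

*Proof of Theorem 1.* For (a), let $p=1$. For (b), fix $p\ge2$ with $p/(p+1)>\varepsilon'$. Let $\beta=\alpha-\alpha'/p>0$, and set
$$g=1,\qquad L=\frac{\gamma}{4p\beta},\qquad x=\max\{0,\ 2\alpha'L-\gamma/4\},\qquad t=\left\lfloor\frac{L}{5\alpha}\right\rfloor.$$
We may assume $\alpha\le2$ in both parts. If $\beta$ is below a constant that depends only on $p,B,\gamma,\lambda$, then $L\ge2$, $t\ge\max\{rp,3/\lambda\}$, and
$$t\ge\frac{L}{10\alpha}=\frac{\gamma}{40p\alpha\beta}.$$
These parameters, and hence $k$ and $\Gamma$, do not depend on $\nu$. Let $M$ be the smallest admissible value, so that $M=\Theta(2^{\nu/t})$. Let $W=\omega n_0$, where the integer constant $\omega$ satisfies $\frac1{\omega+1}\le\varepsilon$ and $\frac{p}{p+1}\cdot\frac{\omega}{\omega+1}>\varepsilon'$. We assume that $\nu$ is large.

Suppose the formula is far. We have
$$\alpha R=2pLM(\beta+\alpha'/p)=(\gamma/2+2\alpha'L)M\le(x+3\gamma/4)M.$$
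Also $m\ge5\alpha pM$, so $m(L+x-1)\ge mL/2\ge\frac54\alpha R$. Thus $\theta\ge\alpha R+\Omega(M)>\alpha R+\Gamma$. By Lemma 4, every $(1+\alpha)$-approximate clustering is within distance $n_0\le\varepsilon n$ of $T$. The instance has the $(1+\alpha,\varepsilon)$-property with target $T$.

Suppose the formula is satisfiable. Since $x<2\alpha'L$, we have $pxM\le\alpha'R-\Omega(M)$. By (1), it follows that $R+pxM\le(1+\alpha')OPT$. For any target, Lemma 3 with $f_1=p+1$ gives a $(1+\alpha')$-approximate clustering at distance at least $pW/(p+1)-(p+1)>\varepsilon'n$. The instance has the $(1+\alpha',\varepsilon')$-property for no target.

The instance has $N=O(2^{\nu/t})$ points, and can be written down in time $O(2^{3\nu/t})=O(2^{\lambda\nu})$. A verifier with running time $O(N^{\lambda t})$ would therefore contradict Gap-ETH. Finally, $\beta=\alpha-\alpha'$ in (a), and $\beta\le\alpha$ in (b). □

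Note that $T$ is easy to find in these instances, and its cost is $(1+o(1))OPT$. Access to a nearly optimal solution therefore does not help the verifier.

We can now address the question in [18] of finding some valid pair.

**Corollary 5.** *Assume Gap-ETH, and fix $\varepsilon_0\in(0,1)$. Consider a polynomial-time algorithm that, on every instance, outputs a pair $(\alpha',\varepsilon')$ such that the $(1+\alpha',\varepsilon')$-property holds for some target. There is an $\alpha>0$ such that, for all $\alpha_0,\varepsilon>0$, the algorithm outputs $\alpha'<\alpha_0$ or $\varepsilon'>\varepsilon_0$ on some instance with the $(1+\alpha,\varepsilon)$-property.*

*Proof.* We may assume that the parameters are rational, with $\alpha_0\le\alpha$ and $\varepsilon\le\varepsilon_0$. If there is no such instance, we can solve $\mathrm{Verify}(\alpha,\varepsilon;\alpha_0,\varepsilon_0)$ by accepting exactly when $\alpha'\ge\alpha_0$ and $\varepsilon'\le\varepsilon_0$. The exponent of this verifier does not depend on $\alpha$, which contradicts Theorem 1(b) for small $\alpha$. □

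## 3.3 Lower Bound on the Misclassification

*Proof of Theorem 2.* Let $c=\gamma/(4r)$, and choose a rational $\bar\varepsilon$ with $\varepsilon'<\bar\varepsilon<\min\{1/2,\ (\alpha'+c)\varepsilon/\alpha\}$. Set
$$p=\lfloor\nu/r\rfloor,\quad t=rp,\quad L=r,\quad x=\max\{0,\ 2\alpha'r-\gamma/2\},\quad g=\lceil p/(2\bar\varepsilon)\rceil.$$
Let $M$ be $\nu$ times the number of clauses, and let $W=n_0$. For large $\nu$, each bundle has at most two variables and $m=M$, so the parameters are admissible. The instance has polynomial size. Further, $g\ge p$, $n=(g+1)W$, and $\Gamma=O(\nu)=o(M)$.

Suppose the formula is far. Then $\theta=(x+\gamma)M\ge2r(\alpha'+c)M$, while $\alpha R=2\alpha prM$. By Lemma 4, every $(1+\alpha)$-approximate clustering differs from $T$ on a fraction of the points that is at most
$$\frac1{g+1}\left(1+\frac{\alpha p}{2(\alpha'+c)}+o(1)\right)=\frac{\alpha\bar\varepsilon}{\alpha'+c}+o(1)<\varepsilon.$$

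Suppose the formula is satisfiable. Since $x<2\alpha'r$, we again have $R+pxM\le(1+\alpha')OPT$ for large $\nu$. Apply Lemma 3 with $f_i=2$ for $p$ of the blocks and $f_i=1$ for the others. For any target, this gives a $(1+\alpha')$-approximate clustering that misclassifies a fraction of at least $p(W/2-2)/n=\bar\varepsilon-o(1)>\varepsilon'$. □

## 3.4 Weak $(1+\alpha,\varepsilon)$-property

Following [18, Definition 3], an optimal set of centers satisfies the *weak $(1+\alpha,\varepsilon)$-property* if, for all but at most $6\varepsilon n$ points, the distances to the closest and second closest center differ by at least $\alpha OPT/(2\varepsilon n)$. The condition is vacuous for $\varepsilon\ge1/6$.

The weak property depends on the exact optimum, and this makes it harder to verify than the property from which it is derived. The proof of the next theorem is in Appendix A.

**Theorem 6.** *For all rational constants $\alpha,\alpha',\varepsilon>0$ and $0<\varepsilon'<1/6$, it is $coNP$-hard to distinguish instances in which every optimal solution satisfies the weak $(1+\alpha,\varepsilon)$-property from instances in which no optimal solution satisfies the weak $(1+\alpha',\varepsilon')$-property.*

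# 4 Algorithmic Aspects of Verification

We next show that, for $\alpha'<\alpha\le2$, the exponent in Theorem 1(a) and the threshold for $\varepsilon'$ in Theorem 2 are best possible up to constant factors. In the running time we suppress a polynomial in the bit length of the input.

**Theorem 7.** *There is an absolute constant $K$ for which the following holds. Given an instance, $0<\alpha'<\alpha\le2$ and $\varepsilon\ge0$, the algorithm in Figure 1 runs in time $N^{O(1/(\alpha(\alpha-\alpha')))}$, and either rejects or returns a clustering $C$.*

*(i) If it rejects, the instance has the $(1+\alpha,\varepsilon)$-property for no target.*

*(ii) If it returns $C$, the instance has the $(1+\alpha',K(\varepsilon+1/n)/\alpha)$-property with target $C$.*

*Consequently, $\mathrm{Verify}(\alpha,\varepsilon;\alpha',\varepsilon')$ can be solved within this time whenever $\varepsilon'\ge5K\varepsilon/\alpha$.*

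## 4.1 Estimating the Distance Between Good Clusterings

For $\Lambda\ge OPT$, let $\Delta(\Lambda)$ be the largest distance between two clusterings of cost at most $\Lambda$. Write $\Delta_\alpha=\Delta((1+\alpha)OPT)$. The $(1+\alpha,\varepsilon)$-property implies $\Delta_\alpha\le2\varepsilon n$.

Splitting a cluster never increases the cost. Since $k\le n$, we can therefore fix an optimal clustering $O$ with no empty cluster. By comparing with $O$, we see that a clustering of cost at most $\Lambda$ has at most $\Delta(\Lambda)$ empty clusters.

The following lemma turns cheap reassignments into lower bounds on $\Delta$. It is proved in Appendix A.

**Lemma 8.** *Let $P$ be a clustering and $Y\subseteq V$. Suppose each point of $Y$ has a destination cluster different from its own. In polynomial time we can move some points of $Y$ to their destinations, so that the resulting clustering is at distance at least $|Y|/6$ from $P$ or has at least $|Y|/6$ empty clusters.*

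For a clustering $P$ with centers $z$, let $\sigma_i=\min_{j\ne i}d(z_i,z_j)$. Give each point of $P_i$ weight $\sigma_i$, so that the cluster $P_i$ has weight $|P_i|\sigma_i$. For a budget $b\ge0$, we define:

- $\mathrm{mov}_P(b)$, the largest number of points with total weight at most $b$;
- $\mathrm{cl}_P(b)$, the largest number of clusters with total weight at most $b$;
- $\mathrm{top}_P(b)$, the number of points in the $\mathrm{cl}_P(b)$ clusters of largest cardinality;
- $\Phi_P(b)=\mathrm{mov}_P(b)+\mathrm{top}_P(b)$.

All four can be computed by sorting. Let $\rho\ge1$. If $y$ items weigh at most $\rho b$, then the lightest $\lfloor y/\rho\rfloor$ of them weigh at most $b$. Hence
$$\mathrm{mov}_P(\rho b)\le\rho\,(\mathrm{mov}_P(b)+1),\qquad\mathrm{cl}_P(\rho b)\le\rho\,(\mathrm{cl}_P(b)+1).\tag{3}$$

**Lemma 9.** *Let $a=\mathrm{cost}(P,z)$ and $b\ge 0$.*

*(i) If a clustering $Q$ satisfies $2(a+\mathrm{cost}(Q))\le b$, then $\mathrm{dist}(P,Q)\le\Phi_P(b)$, and $Q$ has at most $\mathrm{cl}_P(b)$ empty clusters.*

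*(ii) We have $\mathrm{mov}_P(b)\le6\Delta(a+b)$ and $\mathrm{top}_P(b)\le9\Delta(a+b)$. Some clustering of cost at most $a+b$ has at least $\mathrm{cl}_P(b)/3$ empty clusters.*

*Proof.* (i) Let $w$ be optimal centers for $Q$, where each empty cluster shares the center of a nonempty one. The *ball* of $i$ is the set of points of $X$ at distance less than $\sigma_i/2$ from $z_i$. The $k$ balls are disjoint. Call a ball *vacant* if it contains no $w_j$, and *crowded* if it contains $w_j$ for at least two indices $j$. There are $k$ indices, so there are at most as many crowded balls as vacant ones.

Call $v\in P_i\cap Q_j$ *stray* if $w_j$ is outside the ball of $i$. Such a point has weight $\sigma_i\le2(d(v,z_i)+d(v,w_j))$. So the stray points weigh at most $b$ in total, and there are at most $\mathrm{mov}_P(b)$ of them. If the ball of $i$ is vacant, all points of $P_i$ are stray. Thus at most $\mathrm{cl}_P(b)$ balls are vacant, and at most $\mathrm{cl}_P(b)$ are crowded.

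If $Q$ has $y$ empty clusters, it has at most $k-y$ distinct centers. Then at least $y$ balls are vacant, so $y\le\mathrm{cl}_P(b)$.

To bound the distance, match $i$ to $j$ whenever $j$ is the only index with $w_j$ in the ball of $i$, and extend this to a permutation. Every misclassified point is stray or belongs to a cluster of $P$ whose ball is crowded. There are at most $\Phi_P(b)$ such points.

(ii) As the destination of cluster $i$ and of its points, take an index $j\neq i$ with $d(z_i,z_j)=\sigma_i$. Moving a point to its destination raises the cost by at most its weight. Lemma 8 now gives $\mathrm{mov}_P(b)\le6\Delta(a+b)$.

Next, take $\mathrm{cl}_P(b)$ clusters of total weight at most $b$. The graph of destinations has out-degree one and no loops, so it is 3-colorable. We can thus select $y=\lceil\mathrm{cl}_P(b)/3\rceil$ of these clusters, none of which is the destination of another. Merge each selected cluster into its destination. The result $P'$ costs at most $a+b$ and has at least $y$ empty clusters. In particular, $y\le\Delta(a+b)$.

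Each cluster of $P$ is contained in a cluster of $P'$, so the $y$ largest clusters of $P'$ hold $n'\ge\mathrm{top}_P(b)/3$ points. From each of them, move half of the points, rounded down, to a separate empty cluster. The cost does not increase, and the new clustering is at distance at least $(n'-y)/2$ from $P'$. Therefore $n'\le2\Delta(a+b)+y\le3\Delta(a+b)$. □

The next lemma shows that $\Phi$ is a good enough certificate, except when very few clusters can be closed.

**Lemma 10.** *Let $0<\alpha\le2$, and let $S$ be a clustering with centers $s$ and $A=\mathrm{cost}(S,s)\le6\,OPT$. If $\mathrm{cl}_S(8A)>330/\alpha$, then $\Phi_S(8A)\le80000\,(\Delta_\alpha+1)/\alpha$.*

*Proof.* Give $O$ optimal centers, and let $b=110\,OPT$ and $\rho=110/\alpha$. Note that $9A\le54\,OPT$ and $b=2(OPT+54\,OPT)$. Applying Lemma 9(ii) to $S$ and Lemma 9(i) to $O$, we get
$$\Phi_S(8A)\le15\,\Delta(54\,OPT)\le30\,\Phi_O(b),\qquad\mathrm{cl}_O(b)\ge\mathrm{cl}_S(8A)/3>\rho.$$
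By (3), the second inequality forces $\mathrm{cl}_O(\alpha OPT)\ge1$, and hence $\mathrm{cl}_O(b)\le2\rho\,\mathrm{cl}_O(\alpha OPT)$. Applying Lemma 9(ii) to $O$ now gives
$$\mathrm{top}_O(b)\le2\rho\,\mathrm{top}_O(\alpha OPT)\le18\rho\Delta_\alpha,\qquad\mathrm{mov}_O(b)\le\rho(6\Delta_\alpha+1).$$
So $\Phi_S(8A)\le30\rho(24\Delta_\alpha+1)\le 80000(\Delta_\alpha+1)/\alpha$. □

## 4.2 The Algorithm

When few clusters can be closed, we search through all ways of replacing a small number of centers of an approximate solution.

---

**Certify, input parameters:** $(X,V,d,k,\alpha,\alpha',\varepsilon)$

1. Let $\delta=\alpha-\alpha'$, $\eta=\delta/300$ and $E=\lfloor2\varepsilon n\rfloor+1$.
2. Find a clustering $S$ with centers $s$ and $A=\mathrm{cost}(S,s)\le6\,OPT$, for example by local search [1]. Let $J=\mathrm{cl}_S(8A)$.
3. If $J>330/\alpha$, stop: return $S$ if $\Phi_S(8A)\le80000E/\alpha$, and reject otherwise.
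4. For each $h\in X^k$ that differs from $s$ in at most $q=J+(J+1)/(2\eta)$ coordinates:
   - Form $P^h$ by assigning each point to a closest $h_i$.
   - For $v\in P^h_i$, let its destination be an index $j\ne i$ minimizing $d(v,h_j)$. Let $\mathrm{gap}(v)=d(v,h_j)-d(v,h_i)$.
   - Form $\hat P^h$ by applying Lemma 8 to $P^h$ and the $\min\{6E,n\}$ points of smallest gap.
5. Compute the cost of every $P^h$ and $\hat P^h$, choosing the best center for each cluster. Let $C$ be the cheapest. *Keep* those of cost at most $(1+\alpha'+\delta/2)\,\mathrm{cost}(C)$.
6. Reject if a kept clustering has at least $E$ empty clusters, or if two kept clusterings are at distance at least $E$. Otherwise return $C$.

---

Figure 1: The algorithm of Theorem 7.

*Proof of Theorem 7.* If Step 4 is reached, then $q=O(1/(\alpha\delta))$, and at most $(kN)^q$ vectors $h$ are considered. This gives the running time. We take $K=160000$. For (i), we show that a rejection implies $\Delta_\alpha\ge E>2\varepsilon n$. For (ii), we show that every $(1+\alpha')$-approximate clustering is within distance $80000E/\alpha$ of the output.

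Suppose the algorithm stops in Step 3. If $\Delta_\alpha<E$, it does not reject, by Lemma 10. Every $(1+\alpha')$-approximate clustering costs at most $3A$, so by Lemma 9(i) it is within distance $\Phi_S(8A)$ of $S$. This proves (i) and (ii) in this case.

Now suppose the algorithm reaches Step 4. Let $Q$ be any clustering of cost at most $3\,OPT$, with optimal centers $w$ chosen as in the proof of Lemma 9(i).

**Claim 11.** *After renumbering the clusters of $Q$, one of the vectors $h$ in Step 4 satisfies $d(h_i,w_i)\le2\eta\,d(h_i,h_j)$ for all $i\ne j$.*

Consider the values $\sigma_i$ and the balls for $(S,s)$. Call $i$ *paired* if its ball is not crowded and some $w_j$ is at distance less than $\eta\sigma_i$ from $s_i$. By the proof of Lemma 9(i), at most $J$ balls are crowded.

If no $w_j$ is at distance less than $\eta\sigma_i$ from $s_i$, then each $v\in S_i\cap Q_j$ satisfies $\eta\sigma_i\le d(v,s_i)+d(v,w_j)$. The clusters $S_i$ of this kind therefore weigh at most $4A/\eta$ in total. By (3), there are at most $(J+1)/(2\eta)$ of them. So at most $q$ indices are not paired.

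Renumber $Q$ so that, for each paired $i$, the center in the ball of $i$ is $w_i$. Let $h_i=s_i$ if $i$ is paired, and $h_i=w_i$ otherwise. If $i$ is not paired, the claimed inequality is trivial. If $i$ is paired and $j\ne i$, then $h_j$ lies outside the ball of $i$. Hence $d(h_i,w_i)<\eta\sigma_i\le2\eta\,d(h_i,h_j)$. ◇

Fix this $h$, and let $Z$ be the set of points whose cluster has a different index in $P^h$ than in $Q$.

**Claim 12.** *We have $\mathrm{cost}(P^h)\le(1+16\eta)\,\mathrm{cost}(Q)$. If $|Z|\ge6E$, then also $\mathrm{cost}(\hat P^h)\le(1+16\eta)^2\,\mathrm{cost}(Q)$.*

We evaluate both clusterings at the centers $w$. By Claim 11, for every point $v$ and all $i\ne j$,
$$\Big|\big(d(v,w_j)-d(v,w_i)\big)-\big(d(v,h_j)-d(v,h_i)\big)\Big|\le4\eta\,d(h_i,h_j).\tag{4}$$

Let $v\in P^h_i\cap Q_j$ with $i\ne j$. Then $d(h_i,h_j)\le2d(v,h_j)\le2d(v,w_j)+4\eta\,d(h_i,h_j)$. Since $\eta\le1/8$, we get $d(h_i,h_j)\le4d(v,w_j)$. By (4),
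$$0\le\mathrm{gap}(v)\le d(v,h_j)-d(v,h_i)\le(1+16\eta)\,d(v,w_j)-d(v,w_i).$$
Let $G=\sum_{v\in Z}\mathrm{gap}(v)$. Points outside $Z$ pay the same in $P^h$ and in $Q$, so summing gives
$$\mathrm{cost}(P^h,w)+G\le(1+16\eta)\,\mathrm{cost}(Q).\tag{5}$$
This proves the first statement.

Next, let $v\in P^h_i$ be any point, and let $j$ be its destination. Then
$$d(h_i,h_j)\le2d(v,h_i)+\mathrm{gap}(v)\le2d(v,w_i)+4\eta\,d(h_i,h_j)+\mathrm{gap}(v),$$
so $d(h_i,h_j)\le4d(v,w_i)+2\,\mathrm{gap}(v)$. By (4), moving $v$ raises the cost at the centers $w$ by at most $(1+8\eta)\,\mathrm{gap}(v)+16\eta\,d(v,w_i)$. If $|Z|\ge6E$, the $6E$ smallest gaps sum to at most $G$. Therefore
$$\mathrm{cost}(\hat P^h,w)\le(1+16\eta)\big(\mathrm{cost}(P^h,w)+G\big),$$
and the second statement follows from (5). ◇

Since $\alpha\le2$ and $\eta=\delta/300$, we have
$$(1+16\eta)^2(1+\alpha')\le1+\alpha'+\delta/2,\qquad(1+16\eta)(1+\alpha'+\delta/2)\le1+\alpha.\tag{6}$$

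To prove (i), apply Claim 12 to $Q=O$. It gives $\mathrm{cost}(C)\le(1+16\eta)OPT$. By (6), every kept clustering costs at most $(1+\alpha)OPT$. A rejection in Step 6 thus implies $\Delta_\alpha\ge E$.

To prove (ii), suppose $C$ is returned, and let $\mathrm{cost}(Q)\le(1+\alpha')OPT$. By Claim 12, (6) and $OPT\le\mathrm{cost}(C)$, the clustering $P^h$ is kept. If $|Z|\ge6E$, then $\hat P^h$ is kept as well, and Lemma 8 shows that Step 6 would have rejected. So $|Z|<6E$, and
$$\mathrm{dist}(Q,C)\le|Z|+\mathrm{dist}(P^h,C)<7E.$$

It remains to solve $\mathrm{Verify}$. If $\varepsilon n<1$, then $n$ is bounded by a constant and we examine all clusterings. Otherwise, the bound in (ii) is at most $\varepsilon_1=2K\varepsilon/\alpha$, and we accept when a clustering $C$ is returned.

If a target $T$ is given, we also require $\mathrm{dist}(C,T)\le(\varepsilon_1+\varepsilon)n$. This test is passed when the $(1+\alpha,\varepsilon)$-property holds with target $T$, because both $C$ and $T$ are then close to $O$. When the test is passed, the $(1+\alpha',2\varepsilon_1+\varepsilon)$-property holds with target $T$, and $2\varepsilon_1+\varepsilon\le5K\varepsilon/\alpha$. □

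**Remark 1.** *The value of $\varepsilon$ need not be known. Given $\alpha\le2$, run the algorithm with $\alpha'=\alpha/2$ and $\varepsilon=0,1/n,2/n,\dots$ until it returns a clustering. This takes time $N^{O(1/\alpha^2)}$ and always yields a valid pair $(\alpha/2,\varepsilon')$. If the instance has the $(1+\alpha,\varepsilon^*)$-property, then $\varepsilon'\le K(\varepsilon^*+1/n)/\alpha$. Theorem 1(b) shows that, under Gap-ETH, the exponent cannot be $o(1/\alpha^2)$.*

# 5 Conclusion and Open Problems

For constants $0<\alpha'<\alpha\le2$, the $(1+\alpha,\varepsilon)$-property can be verified in polynomial time if we accept a misclassification bound of order $\varepsilon/\alpha$. A bound of smaller order cannot be certified unless $P=NP$. Under Gap-ETH, and for $\varepsilon'<1/2$, the degree of the polynomial must grow as $1/(\alpha(\alpha-\alpha'))$. In contrast, the algorithm of [3] achieves the same order of misclassification, without a certificate, in fixed polynomial time.

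Our constants are large, and the algorithm in Figure 1 is not practical. The bound $\Phi$ of Lemma 9(i), however, applies to the output of any heuristic and is fast to compute. We have not tested it on data. It would also be interesting to close the constant gap between Theorems 2 and 7, and to find the right exponent for large $\alpha$.

Finally, our hard instances use general metrics. We do not know whether verification is faster in Euclidean space, or what the corresponding exponents are for the $k$-means and min-sum objectives.

# A Proofs

*Proof of Theorem 6.* We reduce from deciding whether a graph on $\nu$ vertices has a dominating set of size $j$, where $1\le j<\nu$. We may assume $\nu-j-1\ge2/\alpha'$, since we can add a disjoint star with many leaves and increase $j$ by one.

Put adjacent vertices at distance $1$, and other pairs of vertices at distance $2$. Let $f(y)$ be the optimal cost of serving the vertices with $y$ centers among them. This function is non-increasing, and $f(y)\ge\nu-y$. If there is a dominating set of size $j$, then $f(j)=\nu-j=f(j+1)+1$. If there is none, then $f(j)\ge f(j+1)+2$, because an extra center can be opened at an undominated vertex.

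Add a block that consists of two halves of $W$ points each. Distances are $1/(10W)$ within a half, and $3/(2W)$ between the halves. The block is at distance $D=2\nu+3+12\alpha$ from the vertices. Let $X=V$ consist of these $n=\nu+2W$ points, and let $k=j+2$. Choose $W$ to be a constant multiple of $\nu$, large enough that $n\le3W$, $\nu\le6\varepsilon n$ and $2W>6\varepsilon'n$.

We have $OPT\le2\nu+2<D$, so an optimal solution has a center in the block and a center among the vertices. In particular, $OPT\ge f(j+1)\ge2/\alpha'$. If both halves contain a center, the block costs at most $0.2$. If only one half does, it costs between $1.5$ and $1.6$.

Suppose there is a dominating set of size $j$. With one center in each half, we can achieve cost at most $f(j)+0.2$. A solution that leaves a half without a center costs at least $f(j+1)+1.5=f(j)+0.5$. So every optimal solution has a center in each half. For each of the $2W>6\varepsilon'n$ points of the block, the distances to the two closest centers then differ by at most $3/(2W)$. On the other hand, $\alpha'OPT/(2\varepsilon'n)>2/W$. The weak $(1+\alpha',\varepsilon')$-property fails.

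Suppose there is no such set. With one center in the block, we can achieve cost at most $f(j+1)+1.6<f(j)$. With two or more, the cost is at least $f(j)$. So every optimal solution has exactly one center in the block. For each point of the block, the distances to the two closest centers differ by at least $D-2>12\alpha$, while
$$\frac{\alpha OPT}{2\varepsilon n}\le\frac{3\alpha(2\nu+2)}{\nu}\le12\alpha.$$
Only the $\nu\le6\varepsilon n$ vertices can have a smaller difference, so the weak $(1+\alpha,\varepsilon)$-property holds. □

*Proof of Lemma 8.* First suppose that at least half of $Y$ lies in clusters with two or more points. From each such cluster $P_i$, move
$$y_i=\min\{|Y\cap P_i|,\ \lfloor|P_i|/2\rfloor\}\ge|Y\cap P_i|/3$$
points of $Y$ to their destinations. No cluster of the new clustering contains more than $|P_i|-y_i$ points of $P_i$. Its distance from $P$ is therefore at least $\sum_iy_i\ge|Y|/6$.

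Otherwise, at least half of the points of $Y$ form singleton clusters. Draw an arc from each of these clusters to the destination of its point. Every subgraph of this graph has at most as many arcs as vertices, and so has a vertex of degree at most two. Hence we can 3-color the graph greedily. One color class contains at least $|Y|/6$ of these singleton clusters. Move their points. None of these clusters receives a point, so they all become empty. □
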